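# Stable Algorithms Find No Traps in Mixed $p$-Spin Glasses without External Field

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang and Sellke showed that low degree algorithms cannot find gapped local optima of the Sherrington–Kirkpatrick model. A gap is only one way for a configuration to be enclosed by an energy barrier of order $N$. We ask whether an algorithm can get behind such a barrier in any other way. The answer is no for every mixed $p$-spin model without external field, on the cube or the sphere, and every algorithm that is stable under noise of strength $1/N$ in the disorder. With high probability, a configuration output by such an algorithm is joined to any fixed number of nearly orthogonal configurations by paths on which the energy drops by $o(N)$. At each fixed temperature, the Franz–Parisi potential around the output has no barrier of order $N$ at positive overlap. These results apply to rounded polynomials of degree $o(N)$ under the usual second moment normalization, a range which is sharp, and to spherical Langevin dynamics up to time $c\log N$. The proof applies a disorder chaos argument to an electrical current flowing out of the algorithm's output.

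## 1 Introduction

Mean-field spin glasses can have many deep valleys, yet low-temperature dynamics are expected to avoid them and drift through marginally stable regions [CK93, MW15]. Behrens, Arpino, Kivva and Zdeborová [BAKZ22] proposed that the reason is computational. Huang and Sellke [HS25] proved two results of this kind. Polynomials of degree $o(N)$ cannot find *gapped states* of the Sherrington–Kirkpatrick (SK) model, at which nearly every spin flip has a uniformly positive cost. On bounded time scales, spherical Langevin dynamics cannot find *wells*, at which the Hessian is uniformly negative in nearly every direction.

Both conditions concern the first terms of a Taylor expansion. What holds a dynamics in place, however, is a barrier, and the definition of a barrier involves no gap. The floor of a valley might be flat or rugged, with walls far away and of irregular shape. This suggests a broader question: *can an efficient algorithm reach any configuration that is enclosed by a barrier of order $N$?*

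We show that stable algorithms cannot, provided there is no external field. The result holds for barriers of energy and of free energy, and it makes no assumption on the energy of the output.

### 1.1 Models and Main Results

For $x,y\in\mathbb R^N$ let $R(x,y)=\langle x,y\rangle/N$ and $|x|=R(x,x)^{1/2}$, and let $B=\{x:|x|\le1\}$. The state space $\Sigma_N$ is either the cube $\{-1,1\}^N$ or the sphere $\{|x|=1\}$, with uniform probability measure $\nu$. Fix $\xi(u)=\sum_{k=2}^{\bar k}\gamma_k^2u^k$. The mixed $p$-spin Hamiltonian is
$$
H(x)=\sum_{k=2}^{\bar k}\gamma_kN^{-(k-1)/2}\sum_{i_1,\dots,i_k=1}^N g_{i_1,\dots,i_k}\,x_{i_1}\cdots x_{i_k},
$$
where the coefficients are IID standard Gaussians. Thus $\mathbb E[H(x)H(y)]=N\xi(R(x,y))$. Odd $k$ are allowed, and algorithms aim to make $H$ large.

A *path* is a sequence of single spin flips on the cube, or a continuous curve on the sphere. Let $\mathcal C_b(\sigma)$ be the set of configurations reachable from $\sigma$ by a path on which $H\ge H(\sigma)-bN$.

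**Definition 1.** Let $b\in(0,1)$ and $n\ge2$. A point $\sigma\in\Sigma_N$ is a **$(b,n)$-trap** if there do not exist $\sigma^1,\dots,\sigma^n\in\mathcal C_b(\sigma)$ with $\sigma^1=\sigma$ and $|R(\sigma^l,\sigma^{l'})|\le b$ for all $l\ne l'$.

For $n=2$, this says that every route from $\sigma$ to a nearly orthogonal configuration loses more than $bN$ in energy. Larger $n$ gives a more inclusive notion.

For the positive temperature version, let $Z(S)=\int_Se^{\beta H}\,d\nu$ and
$$
\mathrm{Cap}(x)=\{\sigma\in\Sigma_N:R(\sigma,x)\ge q\},\qquad
\mathrm{Rim}(x)=\{\sigma\in\Sigma_N:|R(\sigma,x)-q|\le b\}.
$$

**Definition 2.** Let $\beta,q,b>0$. A point $x\in B$ is a **$(\beta,q,b)$-bottleneck** if $Z(\mathrm{Cap}(x))>0$ and $Z(\mathrm{Rim}(x))\le e^{-bN}Z(\mathrm{Cap}(x))$.

An *algorithm* is a measurable map $(H,\omega)\mapsto\mathcal A(H,\omega)\in B$, where the seed $\omega$ is independent of $H$. Let $H'=e^{-1/N}H+\sqrt{1-e^{-2/N}}\,\widetilde H$, with $\widetilde H$ an independent copy of $H$. Define the *instability*
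$$
s(\mathcal A)=\frac1N+\mathbb E\,|\mathcal A(H,\omega)-\mathcal A(H',\omega)|^2 .
$$
A sequence of algorithms is *stable* if $s(\mathcal A)\to0$.

**Theorem 1.1.** *There is $C=C(\xi,b,n)$ such that for all $N$ and all algorithms $\mathcal A$,*
$$
\mathbb P[\mathcal A(H,\omega)\text{ is a }(b,n)\text{-trap}]\le C\sqrt{s(\mathcal A)} .
$$

**Theorem 1.2.** *There is $C=C(\xi,\beta,q,b)$ such that for all $N$ and all algorithms $\mathcal A$,*
$$
\mathbb P[\mathcal A(H,\omega)\text{ is a }(\beta,q,b)\text{-bottleneck}]\le C\sqrt{s(\mathcal A)} .
$$

To interpret Theorem 1.2, fix $w>0$ and let $F(q)=N^{-1}\log Z(\{|R(\cdot,x)-q|\le w\})$. Up to sign and normalization, this is the Franz–Parisi potential [FP95] around $x$. If $q>0$, $q'\ge q+w$ and $F(q')>F(q)+b$ with $b\le w$, then $x$ is a bottleneck. Hence $F(q')\le F(q)+o(1)$ with high probability around the output of any stable algorithm.

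The theorems specialize as follows. The randomized rounding of $x\in\mathbb R^N$, as in [HS25], has coordinates $\mathrm{sign}(x_i-U_i)$ for IID $U_i$ uniform on $[-1,1]$.

**Corollary 1.3.** *With all other parameters fixed, the probabilities in Theorems 1.1 and 1.2 obey the following bounds.*

1. *Let $\mathcal A^\circ(\cdot,\omega)$ be an $\mathbb R^N$-valued polynomial of degree at most $D\ge1$ with $\mathbb E|\mathcal A^\circ|^2=O(1)$. The bound is $O((D/N)^{1/2})$ for its projection onto $B$, and $O((D/N)^{1/4})$ for its randomized rounding.*
2. *If $\mathcal A(\cdot,\omega)$ is $L$-Lipschitz for the unnormalized Euclidean norms, the bound is $O((1+L)/\sqrt N)$.*
3. *For spherical Langevin dynamics at a fixed temperature, started independently of $H$ and stopped at time $T$, the bound is $O(e^{O(T)}/\sqrt N)$.*

### 1.2 Discussion

**Gapped states and wells.** Gapped states of the SK model exist [MSS24, DGZ23]. Sellke [Sel25b, Lemma 2.4] observed that with high probability each is surrounded by a small Hamming sphere on which the energy is lower by $\Omega(N)$. They are therefore $(b,2)$-traps, and Corollary 1.3 recovers the degree $o(N)$ hardness of [HS25, Theorem 1.1].

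On the sphere, Taylor's formula shows that a point with Riemannian Hessian at most $-\gamma I$ and Riemannian gradient of length at most $\delta(\gamma)\sqrt N$ is also a trap. Such points are therefore out of reach of all stable algorithms. The wells of [HS25, Theorem 1.3] may have positive outlier eigenvalues. Those need not be traps, and we do not treat them.

**The degree is sharp.** In the pure Ising $k$-spin model with $k\ge4$ even, an interval of positive overlaps is forbidden between near ground states (see [GJW20] and [HS25, Lemma 3.3]). Near ground states are thus traps. By [HS25, Theorem 1.5], polynomials of degree $O(N)$ find them. The polynomial constructed there is $L^2$-close to its sign vector, so the choice of rounding is immaterial.

**Restrictions.** Some hypothesis on the external field is necessary. If one adds $h\sum_i\sigma_i$ with $h$ large, the all-ones vector is a trap. We leave open whether, in the presence of a field, every reachable trap must contain a near ground state. Our results do not address barriers of height $o(N)$ or efficient algorithms that are unstable. They also do not assert that a given dynamics finds the paths whose existence we prove.

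**Related work.** The branching overlap gap property [HS21] bounds the energy that Lipschitz algorithms can attain. Our results also apply below that energy. Stable algorithms cannot sample shattered Gibbs measures [AMS23], but this leaves room for them to find an atypical valley. Sellke [Sel25a] tracks wells along a varying Hamiltonian, using that a well has an essentially unique continuation. General valleys can split and merge, so they lack this property.

Gong, Huang, Li and Sellke [GHLS26] bound away from $1$ the probability that a stable algorithm finds an isolated perceptron solution. Tsirkas, Wang and Zadik [TWZ26] relate monotonicity of a Franz–Parisi potential to low degree estimation in planted models.

### 1.3 Proof Ideas

Suppose a stable algorithm finds traps with non-negligible probability. We attach to each trap a probability measure that lives inside it and barely changes when the output moves a little. We then evolve $H$ by a reversible Markov chain, conditioned at each step on success and stability, and study the mean squared overlap between the measures at two times.

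The barrier keeps this overlap from vanishing over a short time. By reversibility, it then decays at most exponentially. On the other hand, a cavity computation shows that it is nearly zero after a *bounded* time. This is a contradiction.

For a bottleneck, the measure is the Gibbs measure on the cap. For a trap, the Gibbs measure on a connected component is unsuitable, because it jumps when components merge. We instead make the landscape an electrical network with conductances proportional to $e^{\beta H}$, inject current at the output, and record where the power is dissipated. This measure is smooth in $H$, and its derivative obeys the same $L^2$ bound as that of a Gibbs measure. The cavity computation needs only this bound and a symmetry.

Several ingredients are borrowed. Treating success and stability together along a reversible chain is the idea of [HS25, Lemma 3.1]. We use an entropic form of it, as in entropy proofs of Sidorenko-type inequalities [Sze14]. Combining log-convexity in time with an estimate at weak correlation comes from Chatterjee's proof of disorder chaos [Cha09]. The cavity step is modeled on the high temperature analysis in [Tal11], and Lemma 2.5 is a discrete analog of Föllmer's time reversal argument [Föl85].

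### 1.4 Notation and Preliminaries

Write $H=\sum_\alpha g_\alpha\Phi_\alpha$, where $\alpha$ runs over index tuples, and identify $H$ with $(g_\alpha)$. Let $\|H\|=\sup_B|H|/N$. Euclidean and Frobenius norms are denoted $\|\cdot\|_2$ and $\|\cdot\|_F$. We write $\mu(F)=\int F\,d\mu$.

Let $r_i$ change the sign of coordinate $i$, and let $I_i$ be the set of tuples in which $i$ occurs an odd number of times. Then $H\circ r_i$ is obtained from $H$ by negating $(g_\alpha)_{\alpha\in I_i}$. Each tuple lies in at most $\bar k$ of the sets $I_i$.

**Proposition 1.4** ([BSZ20, Corollary 59]; see [HS25, Proposition 1.6]). *There are $C_1,c_0>0$, depending only on $\xi$, such that the following holds for large $N$. The set $\mathcal K$ of Hamiltonians with $\sup_B\|\nabla^kH\|_{\rm op}\le C_1N^{1-k/2}$ for $0\le k\le3$ has probability at least $1-e^{-c_0N}$.*

In particular, $H\in\mathcal K$ implies $\|H\|\le C_1$ and $|H(x)-H(y)|\le C_1N|x-y|$ on $B$.

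### 1.5 Stability of Concrete Algorithms

If $f=\sum_df_d$ is the decomposition of a function of $H$ by Hermite degree, then
$$
\mathbb E|f(H)-f(H')|^2=2\sum_d(1-e^{-d/N})\,\mathbb E|f_d|^2. \tag{1.1}
$$

*Proof of Corollary 1.3.* In case 1, (1.1) gives $\mathbb E|\mathcal A^\circ(H)-\mathcal A^\circ(H')|^2=O(D/N)$. Projection onto $B$ is a contraction. The roundings of $x$ and $x'$ with shared $U$ have mean squared distance at most $\frac2N\sum_i|x_i-x_i'|\le2|x-x'|$. So $s=O(D/N)$ and $s=O(\sqrt{D/N})$ respectively.

In case 2 the Jacobian has rank at most $N$. Hence $\sum_dd\,\mathbb E|\mathcal A_d|^2=\mathbb E\|\nabla\mathcal A\|_F^2/N\le L^2$, and $s\le(1+2L^2)/N$.

In case 3, with $P_x=I-xx^\top/N$ and inverse temperature $\beta_0$, the dynamics is
$$
dx_t=\Big(\beta_0P_{x_t}\nabla H(x_t)-\tfrac{N-1}Nx_t\Big)dt+\sqrt2\,P_{x_t}dW_t .
$$
Run it for $H$ and $H'$ with the same $x_0$ and $W$. Outside an event of probability $2e^{-c_0N}$, both $H$ and $(H-H')/\sqrt{2(1-e^{-1/N})}$ lie in $\mathcal K$. The drift for $H$ is then $O(1)$-Lipschitz on the sphere, and the two drifts differ pointwise by $O(1)$ in $\|\cdot\|_2$. Also $\|P_x-P_y\|_F^2\le2|x-y|^2$. Itô's formula and Grönwall's inequality give $\mathbb E_W\|x_T-x_T'\|_2^2\le e^{O(T)}$. Thus $s=O(e^{O(T)}/N)$. ∎

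## 2 A General Hardness Criterion

In this section we isolate what is needed from the measures attached to a trap. Let $M\ge1$, and let $X\subseteq B\cap[-M,M]^N$ be a finite set invariant under every $r_i$.

**Definition 3.** A measurable family $(\mu_{H,x})$ of probability measures on $X$, indexed by Hamiltonians $H$ and points $x\in B$, is **$\beta$-regular** if:

- **(R1)** For all $i$, the measure $\mu_{H\circ r_i,\,r_ix}$ is the image of $\mu_{H,x}$ under $r_i$.
- **(R2)** For each $x$, the map $H\mapsto\mu_{H,x}$ is $C^1$. For every $F:X\to\mathbb R$, its derivative in the direction of a Hamiltonian $K$ satisfies
$$
|\partial_K\mu_{H,x}(F)|\le\beta\,\mu_{H,x}(F^2)^{1/2}\mu_{H,x}(K^2)^{1/2}.
$$

Let $m_{H,x}=\int yy^\top/N\,d\mu_{H,x}(y)$, so that $\|m_{H,x}\|_F\le1$.

**Definition 4.** Let $a\in(0,1)$. A set $\mathcal G$ of pairs $(H^*,x^*)$ is **$a$-rigid** for the family if each of its members admits a matrix $\Lambda$ with $\|\Lambda\|_F\le1$ such that the following holds. Whenever $\|H-H^*\|$, $|x-x^*|$ and $|x'-x^*|$ are all at most $a$,
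$$
\mathrm{TV}(\mu_{H,x},\mu_{H,x'})\le N^{-2}\qquad\text{and}\qquad\langle m_{H,x},\Lambda\rangle_F\ge a. \tag{2.1}
$$

**Theorem 2.1.** *There is $C=C(\xi,M,\beta,a)$ such that if $\mathcal G$ is $a$-rigid for a $\beta$-regular family, then every algorithm satisfies*
$$
\mathbb P[(H,\mathcal A(H,\omega))\in\mathcal G]\le C\sqrt{s(\mathcal A)}.
$$

By conditioning on $\omega$ and using Jensen's inequality, we may assume $\mathcal A$ is deterministic. Put $s=s(\mathcal A)$ and
$$
\Delta(H)=\inf_{(H^*,x^*)\in\mathcal G}\max\big(\|H-H^*\|,\,|\mathcal A(H)-x^*|\big),\qquad p=\mathbb P[\Delta(H)=0].
$$
We suppose that
$$
p\ge\sqrt s/\delta \tag{2.2}
$$
and derive a contradiction when $\delta$ is small in terms of $(\xi,M,\beta,a)$. In this section, $O(\cdot)$ hides constants depending only on these four parameters. Since $s\ge1/N$, assumption (2.2) forces $p\ge N^{-1/2}$ and $N\ge\delta^{-2}$. In particular $N$ is large.

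Two further constants are fixed before $\delta$. They are $\tau=\min(1,a^2/(8C_1^2))$ and an integer $t\ge1$ with
$$
4e^{-2t}\beta^2M^4\xi'(1)\le1. \tag{2.3}
$$

### 2.1 The Conditioned Ensemble

We have $|\Delta(H)-\Delta(H')|\le\|H-H'\|+|\mathcal A(H)-\mathcal A(H')|$. Also $\|H-H'\|\le C_1\sqrt{2/N}$ with probability at least $1-e^{-c_0N}$. Therefore
$$
\int_0^{a/3}\mathbb P[\Delta(H)\le\theta<\Delta(H')]\,d\theta\le\mathbb E\min\big(a,|\Delta(H)-\Delta(H')|\big)=O(\sqrt s).
$$
Fix $\theta\in(0,a/3)$ for which the integrand is $O(\sqrt s)$, and let $\Omega=\{H:\Delta(H)\le\theta\}$.

By rigidity, each $H\in\Omega$ has a matrix $\Lambda(H)$ of Frobenius norm at most $1$ with the following property. If $\|\widehat H-H\|\le a/2$ and $|x-\mathcal A(H)|\le a/2$, then
$$
\mathrm{TV}\big(\mu_{\widehat H,\mathcal A(H)},\mu_{\widehat H,x}\big)\le N^{-2},\qquad
\big\langle m_{\widehat H,\mathcal A(H)},\Lambda(H)\big\rangle_F\ge a. \tag{2.4}
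$$

Define the symmetric event
$$
S=\{H\in\Omega,\ H'\in\Omega,\ |\mathcal A(H)-\mathcal A(H')|\le a/2\},
$$
and let $\pi=\mathbb P[S]$ and $v(H)=\mathbb P[S\mid H]$. The choice of $\theta$, Markov's inequality and (2.2) give
$$
\mathbb P[\Omega]-\pi=O(\sqrt s)=O(\delta p). \tag{2.5}
$$
Since $\mathbb P[\Omega]\ge p$, it follows that $\pi\ge p/2$.

We consider two stationary reversible Markov chains $(H_j)_{j\in\mathbb Z}$. Under $\mathbb P$, consecutive terms have the law of $(H,H')$. Under $\mathbb Q$, they have that law conditioned on $S$. Thus under $\mathbb Q$ each $H_j$ has density $v/\pi\le2/p$ with respect to the Gaussian law. The transition kernel of $\mathbb Q$ has density $\mathbf 1_S/v(H_j)$ with respect to that of $\mathbb P$. An unmarked $\mathbb E$ refers to $\mathbb P$.

**Lemma 2.2.** *We have $h:=\mathbb E_{\mathbb Q}\log(1/v(H_0))=O(\delta)$. On any segment of at most $2tN$ steps, the relative entropy of $\mathbb Q$ with respect to $\mathbb P$ is $O(\delta N)$.*

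*Proof.* We have $v\log(1/v)\le1-v$, and $v$ vanishes off $\Omega$. So (2.5) gives
$$
h=\pi^{-1}\mathbb E[v\log(1/v)]\le\pi^{-1}(\mathbb P[\Omega]-\pi)=O(\delta).
$$
The relative entropy on a segment of $k$ steps is at most $\log(1/\pi)+kh$. Finally, $\log(1/\pi)\le\log(2\sqrt N)\le\sqrt N\le\delta N$. ∎

### 2.2 Slow Decay of Correlations

Abbreviate $\mu_H=\mu_{H,\mathcal A(H)}$ and $m(H)=m_{H,\mathcal A(H)}$. Set
$$
\Xi_j=\mathbb E_{\mathbb Q}\big[(\mu_{H_{-j}}\otimes\mu_{H_j})(R^2)\big]=\mathbb E_{\mathbb Q}\langle m(H_{-j}),m(H_j)\rangle_F .
$$

**Lemma 2.3.** *For $tN\le j<2tN$ we have $\Xi_j\ge(a/2)^{8t/\tau}$.*

*Proof.* Let $\mathsf T$ be the transition operator of $\mathbb Q$, acting on matrix-valued functions in $L^2$ of the stationary law. It is self-adjoint, and $\Xi_j=\|\mathsf T^jm\|_{L^2}^2$.

Let $\ell=\lfloor\tau N\rfloor$, and let $E$ be the event that $\|H_j-H_\ell\|>a/2$ for some $0\le j<\ell$. Under $\mathbb P$, each difference is a copy of $H$ multiplied by at most $\sqrt{2\tau}\le a/(2C_1)$. So $\mathbb P[E]\le Ne^{-c_0N}$. The entropy inequality and Lemma 2.2 give
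$$
\mathbb Q[E]\le\frac{O(\delta N)+\log2}{c_0N-\log N}=O(\delta).
$$

Put $x_j=\mathcal A(H_j)$. Off $E$, apply (2.4) with $H=H_j$, $\widehat H=H_\ell$ and $x=x_{j+1}$, and sum over $0\le j<\ell$. This gives $\mathrm{TV}(\mu_{H_\ell,x_0},\mu_{H_\ell,x_\ell})\le1/N$. The second part of (2.4), with $H=H_0$, now yields
$$
\langle m(H_\ell),\Lambda(H_0)\rangle_F\ge a-2/N\qquad\text{off }E.
$$
Taking the conditional expectation for each fixed value of $H_0$,
$$
\|(\mathsf T^\ell m)(H_0)\|_F\ge a-2/N-2\,\mathbb Q[E\mid H_0].
$$
Hence $\|\mathsf T^\ell m\|_{L^2}\ge a/2$.

The spectral measure of $m$ has mass at most $1$. Jensen's inequality therefore gives $\|\mathsf T^jm\|_{L^2}^2\ge\|\mathsf T^\ell m\|_{L^2}^{2j/\ell}$ for $j\ge\ell$. In the stated range, $1\le j/\ell\le4t/\tau$. ∎

### 2.3 The Couplings of a Typical Spin

The cavity estimate requires the coefficients indexed by $I_i$ to be nearly Gaussian *given all the others*. A bound on total relative entropy does not ensure this, as a parity constraint shows. We obtain it at a well-chosen time.

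Let $f$ be a scalar or vector-valued function of one Hamiltonian, or of a $\rho$-correlated pair with $0\le\rho<1$. In the second case we use the standardized sum and difference of the pair as independent Gaussian coordinates. Let $\mathbb E_i$ integrate out all coordinates indexed by $I_i$. With $f_d$ the Hermite component of degree $d$, define
$$
\mathcal E(f)=\sum_d\min(1,d/N)\,\mathbb E|f_d|^2 .
$$

**Lemma 2.4.** $\ \frac1N\sum_i\mathbb E|f-\mathbb E_if|^2\le\bar k\,\mathcal E(f)$.

*Proof.* A Hermite basis element of degree $d$ is annihilated by $\mathbb E_i$ for at most $\min(N,\bar kd)$ indices $i$. It is fixed by $\mathbb E_i$ for all other $i$. Now use Parseval's identity. ∎

**Lemma 2.5.** *There is $j$ with $tN\le j<2tN$ such that the density $f$ of $(H_{-j},H_j)$ under $\mathbb Q$, relative to $\mathbb P$, satisfies*
$$
\frac1N\sum_i\mathbb E|f-\mathbb E_if|=O(\delta^{1/4}).
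$$

*Proof.* For $j\ge1$ let $Y_j=(H_{-j},H_j)$. Let $f^{(j)}$ and $e_j$ be the density and the relative entropy of its $\mathbb Q$-law with respect to its $\mathbb P$-law.

Under either measure, $Y_{j+1}$ arises from $Y_j$ by one independent step in each component. So the $\mathbb Q$-law of $(Y_j,Y_{j+1})$ has relative entropy $2h$ with respect to $f^{(j)}(Y_j)\,d\mathbb P$. Let $\bar h_j$ be its relative entropy with respect to $f^{(j+1)}(Y_{j+1})\,d\mathbb P$. Applying the chain rule in both orders gives
$$
e_j+2h=e_{j+1}+\bar h_j .
$$
Summing over $tN\le j<2tN$ and using Lemma 2.2, we get $\sum_j\bar h_j\le e_{tN}+2htN=O(\delta N)$. Fix $j$ with $\bar h_j=O(\delta)$. Two applications of Pinsker's inequality give
$$
\mathbb E\big|f^{(j)}(Y_j)-f^{(j+1)}(Y_{j+1})\big|=O(\sqrt\delta).
$$
Let $f=f^{(j)}$ and $\psi=\sqrt f$. Since $(\sqrt u-\sqrt{u'})^2\le|u-u'|$, it follows that
$$
\mathbb E\,\mathrm{Var}\big(\psi(Y_j)\mid Y_{j+1}\big)=O(\sqrt\delta). \tag{2.6}
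$$

Put $\rho=e^{-2j/N}$ and $z=e^{-2/N}$. Under $\mathbb P$, the process of sums $H_j+H_{-j}$ is independent of the process of differences $H_j-H_{-j}$. Each coordinate of the sum or difference at time $j$ has squared correlation
$$
\frac{z(1\pm\rho)}{1\pm z\rho}=1-\frac{1-z}{1\pm z\rho}\le1-\frac1{2N}
$$
with its counterpart at time $j+1$. Expanding $\psi$ in Hermite polynomials, the left side of (2.6) is therefore at least
$$
\sum_d\big(1-e^{-d/(2N)}\big)\mathbb E\psi_d^2\ge\mathcal E(\psi)/3 .
$$
Thus $\mathcal E(\psi)=O(\sqrt\delta)$. Finally, since $\mathbb E\psi^2=1$,
$$
\mathbb E|f-\mathbb E_if|\le2\,\mathbb E|\psi^2-(\mathbb E_i\psi)^2|\le4\big(\mathbb E|\psi-\mathbb E_i\psi|^2\big)^{1/2}.
$$
Average over $i$ and apply Lemma 2.4. ∎

### 2.4 The Cavity Estimate

The next lemma is where we use the absence of an external field, through the bound $|\xi'(u)|\le\xi'(1)|u|$ on $[-1,1]$.

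**Lemma 2.6.** *Fix $i$, a correlation $\rho\in[0,e^{-2t}]$, and points $x,x'\in B$ with $x_i=x_i'=0$. Fix the coefficients outside $I_i$ of two Hamiltonians $H^1,H^2$ arbitrarily. Let their coefficients in $I_i$ be independent pairs of $\rho$-correlated standard Gaussians. For $F:X^2\to\mathbb R$ put $\varphi_\rho(F)=\mathbb E[(\mu_{H^1,x}\otimes\mu_{H^2,x'})(F)]$. Then*
$$
\varphi_\rho\big(y_iy_i'\,R(y,y')\big)\le\tfrac12\varphi_\rho(R^2)+O(1/N).
$$

*Proof.* We vary the correlation $u\in[0,\rho]$. Write $\mu,\mu'$ for the two measures.

By (R2) and the Riesz representation theorem, there is an operator $J$ on $L^2(\mu)$, of norm at most $\beta$, such that $\partial_K\mu(F)=\langle F,JK\rangle_{L^2(\mu)}$ for all Hamiltonians $K$. Define $J'$ likewise for $\mu'$. The weights $\mu(y)$ and $\mu'(y')$ are $C^1$ with bounded gradients, so Gaussian interpolation gives
$$
\frac d{du}\varphi_u(F)=\mathbb E\sum_{\alpha\in I_i}\sum_{y,y'}F(y,y')\,\partial_{g_\alpha}\mu(y)\,\partial_{g_\alpha}\mu'(y')
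=\mathbb E\big\langle F,(J\otimes J')\Gamma\big\rangle_{L^2(\mu\otimes\mu')},
$$
where
$$
\Gamma(y,y')=\sum_{\alpha\in I_i}\Phi_\alpha(y)\Phi_\alpha(y')=\frac N2\Big[\xi(R)-\xi\big(R-2y_iy_i'/N\big)\Big].
$$

Let $G=|R|+2M^2/N$, which is at most $2$. The mean value theorem gives $|\Gamma|\le M^2\xi'(1)G$. With $L=\beta^2M^2\xi'(1)$, Cauchy–Schwarz then yields
$$
\Big|\frac d{du}\varphi_u(F)\Big|\le L\,\varphi_u(F^2)^{1/2}\varphi_u(G^2)^{1/2}. \tag{2.7}
$$
By (2.3), $\rho LM^2\le1/4$.

First take $F=G^2$. The right side of (2.7) is at most $2L\varphi_u(G^2)$. By Grönwall's inequality, $\varphi_u(G^2)\le e^{2L\rho}\varphi_\rho(G^2)\le2\varphi_\rho(G^2)$ for $u\in[0,\rho]$.

Next take $F=y_iy_i'R$, so that $|F|\le M^2G$. Integrating (2.7),
$$
\varphi_\rho(F)-\varphi_0(F)\le2\rho LM^2\varphi_\rho(G^2)\le\tfrac12\varphi_\rho(R^2)+O(1/N).
$$

At $u=0$, replacing $H^1$ by $H^1\circ r_i$ preserves the joint law. By (R1) and $r_ix=x$, it replaces $\mu$ by its image under $r_i$. The function $y_iy_i'(R-y_iy_i'/N)$ is odd under $y\mapsto r_iy$, so its $\varphi_0$-average vanishes. Hence $\varphi_0(F)\le M^4/N$. ∎

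### 2.5 Proof of Theorem 2.1

Take $j$ and $f$ from Lemma 2.5. Under $\mathbb P$, the pair $(H_{-j},H_j)$ has correlation $\rho=e^{-2j/N}\le e^{-2t}$. Let $\mathbb Q^i$ be the law of this pair with density $\mathbb E_if$. Under $\mathbb Q^i$, the coefficients in $I_i$ are $\rho$-correlated Gaussian pairs independent of all other coefficients.

Let $\mathcal A^i$ be $\mathbb E_i\mathcal A$ with its $i$-th coordinate set to zero. This is a $B$-valued function of the coefficients outside $I_i$, and
$$
|\mathcal A-\mathcal A^i|^2\le\mathcal A(H)_i^2/N+|\mathcal A-\mathbb E_i\mathcal A|^2 .
$$
Identity (1.1) gives $\mathcal E(\mathcal A)\le s-1/N$. By Lemma 2.4, $\frac1N\sum_i\mathbb E|\mathcal A-\mathcal A^i|^2\le\bar ks$. The marginals of $\mathbb Q$ have density at most $2/p$, so
$$
\frac1N\sum_i\mathbb Q\big[|\mathcal A(H_j)-\mathcal A^i(H_j)|>a/2\big]=O(s/p)=O(\delta). \tag{2.8}
$$
The same holds for $H_{-j}$.

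Write $\mu^i_H=\mu_{H,\mathcal A^i(H)}$. If $H\in\Omega$ and $|\mathcal A(H)-\mathcal A^i(H)|\le a/2$, then (2.4) gives $\mathrm{TV}(\mu_H,\mu_H^i)\le N^{-2}$. We first replace $\mu$ by $\mu^i$ using (2.8), and then replace $\mathbb Q$ by $\mathbb Q^i$ using Lemma 2.5. This gives numbers $\varepsilon_i$, with average $O(\delta^{1/4})$, such that
$$
\Big|\mathbb E_{\mathbb Q}(\mu_{H_{-j}}\otimes\mu_{H_j})(F)-\mathbb E_{\mathbb Q^i}(\mu^i_{H_{-j}}\otimes\mu^i_{H_j})(F)\Big|\le\varepsilon_i
\qquad\text{whenever }|F|\le M^2. \tag{2.9}
$$

Apply Lemma 2.6 under $\mathbb Q^i$, conditionally on the coefficients outside $I_i$, and use (2.9) on both sides. We obtain
$$
\mathbb E_{\mathbb Q}(\mu_{H_{-j}}\otimes\mu_{H_j})(y_iy_i'R)\le\tfrac12\Xi_j+\tfrac32\varepsilon_i+O(1/N).
$$
The average of the left side over $i$ is $\Xi_j$. Hence $\Xi_j=O(\delta^{1/4})$, which contradicts Lemma 2.3 for small $\delta$. So (2.2) fails, and the theorem holds with $C=1/\delta$. ∎

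## 3 Hardness of Finding Bottlenecks

We now apply Theorem 2.1. Since $s(\mathcal A)\ge1/N$, it suffices to prove Theorems 1.1 and 1.2 for large $N$. For the same reason we may discard the event $H\notin\mathcal K$.

### 3.1 Reduction to Bounded Spins

Let $\eta$ be a small constant with $1/\eta\in\mathbb N$, and put $M=4/\eta$. Obtain $\lfloor\sigma\rfloor$ from $\sigma$ by clipping each coordinate to $[-M,M]$ and then rounding it toward zero to a multiple of $\eta$. Define
$$
\Sigma^\circ=\{\sigma\in\Sigma_N:|\sigma-\lfloor\sigma\rfloor|\le2\eta\},\qquad X=\{\lfloor\sigma\rfloor:\sigma\in\Sigma^\circ\}.
$$
Then $X\subseteq B\cap[-M,M]^N$ is invariant under each $r_i$, and $\#X\le(9/\eta^2)^N$. On the cube, $X=\Sigma^\circ=\Sigma_N$.

Call a trap *delocalized* if it lies in $\Sigma^\circ$. Call a bottleneck $x$ *delocalized* if $Z(\mathrm{Cap}(x)\cap\Sigma^\circ)\ge Z(\mathrm{Cap}(x))/2$.

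**Lemma 3.1.** *If an algorithm finds a trap (respectively a bottleneck) with probability $p$, then some algorithm with the same instability finds a delocalized one with probability at least $p/2$.*

*Proof.* There is nothing to prove on the cube. On the sphere, $\int\sigma_1^4\,d\nu\le3$, so the mean squared clipping error is at most $3/M^2$. Markov's inequality gives $\nu(\Sigma^\circ)\ge3/4$.

Add a Haar orthogonal matrix $O$ to the seed, and output $O\mathcal A(H\circ O,\omega)$. The map $H\mapsto H\circ O$ acts orthogonally on coefficients. So the instability is unchanged, and $H\circ O$ is independent of $O$.

Condition on $H\circ O$ and $\omega$. The pair consisting of $H$ and the new output is then a uniformly random rotation of a fixed pair. Being a trap or a bottleneck is invariant under rotation. A trap is sent into $\Sigma^\circ$ with probability at least $3/4$. For a bottleneck, the fraction of $Z(\mathrm{Cap})$ outside $\Sigma^\circ$ has mean at most $1/4$, so it is at most $1/2$ with probability at least $1/2$. ∎

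### 3.2 Proof of Theorem 1.2

Choose $\eta$ with $3\eta<b$, $\eta\le q/2$ and $\beta(1+2C_1)\eta\le b/4$. Let $\mu_{H,x}$ be the normalized image under $\sigma\mapsto\lfloor\sigma\rfloor$ of the measure
$$
e^{\beta H(\lfloor\sigma\rfloor)}\,\mathbf 1\{R(\lfloor\sigma\rfloor,x)\ge q\}\,\nu(d\sigma)\qquad\text{on }\Sigma^\circ. \tag{3.1}
$$
If this measure is zero, which depends only on $x$, we omit the indicator. Property (R1) is clear. Property (R2) holds because $\partial_K\mu(F)=\beta\,\mathrm{Cov}_\mu(F,K)$.

Let $\mathcal G$ consist of the pairs $(H^*,x^*)$ such that $H^*\in\mathcal K$ and $x^*$ is a delocalized bottleneck for $H^*$. Fix such a pair, and let $Z$, $\mathrm{Cap}$ and $\mathrm{Rim}$ refer to it. Suppose $\|H-H^*\|\le\eta$ and $|x-x^*|\le\eta$. For $\sigma\in\Sigma^\circ$,
$$
|R(\lfloor\sigma\rfloor,x)-R(\sigma,x^*)|\le3\eta<b,\qquad\beta\,|H(\lfloor\sigma\rfloor)-H^*(\sigma)|\le bN/4 .
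$$

By the first bound, the indicator in (3.1) agrees with $\mathbf 1_{\rm Cap}$ off $\mathrm{Rim}$, whatever the choice of $x$. By the second, (3.1) gives mass at most $e^{-3bN/4}Z(\mathrm{Cap})$ to $\mathrm{Rim}$, and mass at least $e^{-bN/4}Z(\mathrm{Cap})/3$ to its complement. Any two choices of $x$ therefore give measures within total variation distance $6e^{-bN/2}\le N^{-2}$.

Moreover $R(y,x^*)\ge q/2$ on the support of $\mu_{H,x}$. So the matrix $\Lambda=x^*(x^*)^\top/N$ satisfies $\langle m_{H,x},\Lambda\rangle_F\ge q^2/4$. Thus $\mathcal G$ is $\min(\eta,q^2/4)$-rigid. Theorem 2.1 and Lemma 3.1 complete the proof. ∎

## 4 Hardness of Finding Traps

We keep the notation of Subsection 3.1. Here we choose $\eta$ and then $\beta$ so that
$$
20(1+C_1)\eta\le b/12,\qquad \beta b/8=1+\log(9/\eta^2).
$$
With $\varepsilon=e^{-\beta bN/8}$, this gives $\varepsilon\cdot\#X\le e^{-N}$.

### 4.1 The Dissipation Measure

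Fix a level $\lambda\in\mathbb R$. For $y,z\in X$, write $y\sim z$ if $|y-z|\le8\eta$, and put $w(y)=e^{\beta(H(y)-\lambda N)}$. For $V:X\to\mathbb R$ define
$$
\mathcal Q_y(V)=V(y)^2+w(y)\sum_{z\sim y}\big(V(y)-V(z)\big)^2,\qquad\mathcal Q(V)=\sum_{y\in X}\mathcal Q_y(V).
$$
We also write $\mathcal Q(\cdot,\cdot)$ for the associated inner product.

For $x\in B$, let $\ell_x$ be the uniform probability measure on the points of $X$ nearest to $x$. Let $V_x$ be the unique function satisfying $\mathcal Q(V_x,V)=\ell_x(V)$ for all $V$. Define
$$
\mu_{H,x}(y)=\mathcal Q_y(V_x)/\mathcal Q(V_x). \tag{4.1}
$$
In electrical terms [LP16], every vertex is grounded through a unit resistor, and $V_x$ is the voltage produced by injecting the current $\ell_x$. The measure (4.1) is the distribution of dissipated power.

**Lemma 4.1.** *The family (4.1) is $\beta$-regular.*

*Proof.* The construction commutes with each $r_i$, which gives (R1).

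For (R2), let $\mathsf D$ be the injective linear map with coordinates $(\mathsf DV)_y=V(y)$ and $(\mathsf DV)_{(y,z)}=\sqrt{w(y)}\,(V(y)-V(z))$ for $z\sim y$. We say that both kinds of coordinate are *located at* $y$. Then $\mathcal Q(V)=\|\mathsf DV\|_2^2$. Put
$$
u_x=\mathsf DV_x=\mathsf D(\mathsf D^\top\mathsf D)^{-1}\ell_x,\qquad\hat u_x=u_x/\|u_x\|_2 .
$$
These vectors are smooth in $H$. Let $F:X\to\mathbb R$ act by multiplying each coordinate by the value of $F$ at its location. Then $\mu_{H,x}(F)=\langle\hat u_x,F\hat u_x\rangle$.

We have $\partial_K\mathsf D=\frac12\mathsf k\mathsf D$, where $\mathsf k$ is diagonal with entry $\beta K(y)$ at coordinate $(y,z)$ and entry $0$ at coordinate $y$. Let $\Pi$ be the orthogonal projection onto the range of $\mathsf D$. Differentiating the formula for $u_x$ gives
$$
\partial_Ku_x=\tfrac12\mathsf ku_x-\Pi\mathsf ku_x=\tfrac12(I-2\Pi)\mathsf ku_x .
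$$
The matrix $I-2\Pi$ is orthogonal. Hence
$$
\|\partial_K\hat u_x\|_2\le\frac{\|\partial_Ku_x\|_2}{\|u_x\|_2}=\tfrac12\|\mathsf k\hat u_x\|_2\le\tfrac\beta2\,\mu_{H,x}(K^2)^{1/2}.
$$
Now (R2) follows from $\partial_K\mu_{H,x}(F)=2\langle F\hat u_x,\partial_K\hat u_x\rangle$ and $\|F\hat u_x\|_2^2=\mu_{H,x}(F^2)$. ∎

### 4.2 Traps Are Rigid

Let $\mathcal G_\lambda$ consist of the pairs $(H^*,\sigma)$ such that $H^*\in\mathcal K$, the point $\sigma$ is a delocalized $(b,n)$-trap for $H^*$, and
$$
H^*(\sigma)/N\in[\lambda+b/3,\ \lambda+2b/3].
$$

**Lemma 4.2.** *For large $N$, the set $\mathcal G_\lambda$ is $\min(\eta,b^2/(8n))$-rigid for the family (4.1).*

*Proof.* Fix $(H^*,\sigma)\in\mathcal G_\lambda$. Suppose $\|H-H^*\|$, $|x-\sigma|$ and $|x'-\sigma|$ are all at most $\eta$.

*Step 1: the position of the source does not matter.* Since $|x-\lfloor\sigma\rfloor|\le3\eta$, every point $y$ in the support of $\ell_x$ is within $4\eta$ of $\sigma$. The same holds for $\ell_{x'}$. All these points are therefore mutually adjacent. They also satisfy
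$$
H(y)/N\ge\lambda+b/3-(1+4C_1)\eta\ge\lambda+b/4,
$$
so $w(y)\ge\varepsilon^{-2}$. It follows that $|\ell_x(V)-\ell_{x'}(V)|\le\varepsilon\,\mathcal Q(V)^{1/2}$ for every $V$. Taking $V=V_x-V_{x'}$ gives $\|u_x-u_{x'}\|_2\le\varepsilon$.

On the other hand, $1=\ell_x(\mathbf 1)=\mathcal Q(V_x,\mathbf 1)\le\|u_x\|_2\sqrt{\#X}$. By Cauchy–Schwarz,
$$
\mathrm{TV}(\mu_{H,x},\mu_{H,x'})\le\|\hat u_x-\hat u_{x'}\|_2\le2\varepsilon\sqrt{\#X}\le N^{-2}.
$$
This is the first condition in (2.1).

*Step 2: almost no power is dissipated beyond the barrier.* Let $U$ be the set of endpoints of chains $y_0\sim y_1\sim\dots\sim y_k$ in $X$ that start in the support of $\ell_x$ and satisfy $H\ge(\lambda-b/4)N$ throughout. By Step 1, $U$ contains that support.

The values of $H$ at adjacent points differ by at most $(2+8C_1)\eta N\le bN/8$. If $y\in U$, $z\notin U$ and $y\sim z$, then $H(z)<(\lambda-b/4)N$. Hence both $w(y)$ and $w(z)$ are at most $\varepsilon$.

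Write $V=V_x$, $V^{\rm in}=V\mathbf 1_U$ and $V^{\rm out}=V-V^{\rm in}$. We have $\mathcal Q(V,V^{\rm out})=\ell_x(V^{\rm out})=0$. Only pairs crossing the boundary of $U$ contribute to $\mathcal Q(V^{\rm in},V^{\rm out})$. Therefore
$$
\mathcal Q(V^{\rm out})=-\mathcal Q(V^{\rm in},V^{\rm out})\le\varepsilon\Big(\sum_y|V(y)|\Big)^2\le\varepsilon\,\#X\,\mathcal Q(V).
$$
Consequently
$$
\sum_{y\notin U}\mathcal Q_y(V)\le\mathcal Q(V^{\rm out})+\varepsilon\sum_{y,z\in X}\big(V(y)-V(z)\big)^2\le3\varepsilon\,\#X\,\mathcal Q(V).
$$
That is, $\mu_{H,x}(U)\ge1-3e^{-N}$.

*Step 3: $U$ lies close to $\mathcal C_b(\sigma)$.* Here $\mathcal C_b(\sigma)$ is defined using $H^*$. Given a chain as in Step 2, choose $\sigma_j\in\Sigma^\circ$ with $\lfloor\sigma_j\rfloor=y_j$. Consecutive terms of $\sigma,\sigma_0,\dots,\sigma_k$ are within $12\eta$ of each other. Join them by shortest paths in $\Sigma_N$. Every point on the resulting path is within $14\eta$ of some $y_j$. Along it, therefore,
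$$
H^*/N\ge\lambda-b/4-(1+14C_1)\eta\ge\lambda-b/3\ge H^*(\sigma)/N-b .
$$
Thus $\sigma_k\in\mathcal C_b(\sigma)$. So every point of $U$ is within $2\eta$ of $\mathcal C_b(\sigma)$.

*Step 4: construction of $\Lambda$.* Take a maximal family $\sigma^1=\sigma,\sigma^2,\dots,\sigma^{n'}$ in $\mathcal C_b(\sigma)$ whose pairwise overlaps are at most $b$ in absolute value. Since $\sigma$ is a trap, $n'<n$. By maximality, each point of $\mathcal C_b(\sigma)$ has absolute overlap greater than $b$ with some $\sigma^l$. By Step 3, each $y\in U$ satisfies $|R(y,\sigma^l)|\ge b/2$ for some $l$.

The matrix $\Lambda=\frac1{nN}\sum_l\sigma^l(\sigma^l)^\top$ depends only on $(H^*,\sigma)$, and $\|\Lambda\|_F\le1$. By Step 2,
$$
\langle m_{H,x},\Lambda\rangle_F=\frac1n\sum_l\mu_{H,x}\big(R(\cdot,\sigma^l)^2\big)\ge\frac{b^2}{4n}\,\mu_{H,x}(U)\ge\frac{b^2}{8n}.
$$
This is the second condition in (2.1). ∎

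### 4.3 Proof of Theorem 1.1

Suppose $H\in\mathcal K$ and $\sigma$ is a delocalized trap for $H$. Then $(H,\sigma)\in\mathcal G_\lambda$ for some $\lambda\in\frac b3\mathbb Z$ with $|\lambda|\le C_1+1$. The number of such levels depends only on $(\xi,b)$. By Lemmas 4.1 and 4.2 and Theorem 2.1, each level contributes probability at most $C(\xi,b,n)\sqrt{s(\mathcal A)}$. Summing over levels and applying Lemma 3.1 completes the proof. ∎
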